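\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\strips}{\textnormal{\textsc{strips}}\xspace}
\newcommand{\stripsp}{\textnormal{\textsc{strips+}}\xspace}
\newcommand{\synth}{\textnormal{\textsc{synth}}\xspace}
\newcommand{\select}{\textnormal{\textsc{select}}\xspace}
\newcommand{\greedy}{\textnormal{\textsc{greedy}}\xspace}
\newcommand{\err}{\mathrm{err}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\test}{\mathit{test}}

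\title{Learning Every \textsc{strips+} Domain From Random Traces\\ at an Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we watch random moves in a sliding-tile puzzle, seeing only the row and column of each tile and the name of each move. The puzzle has a short model in \stripsp, where action arguments can be implicit. Yet the learning theorem of Jansen, G\"osgens, and Geffner does not apply, because the two coordinates of the blank cannot be determined one at a time. That theorem is limited to stratified domains, and gives no bound on the traces needed. We show that it also fails, as stated, for an agent walking on rings, and we replace it with a theorem for \emph{all} \stripsp domains. Let the hidden domain take $L$ bits to write down, and let the traces come from any policy that picks a uniformly random applicable action with probability $\gamma$. Without knowing $L$ or the policy, our learner returns a \stripsp domain whose errors over all the steps observed add up to at most $2(L+\log(1/\delta))/\gamma$, with probability $1-\delta$. The learned domain is exactly equivalent to the hidden one, on legal instances of every size, once a finite set of states has been visited often enough. A similar bound holds for prediction along a single trace, and a greedy algorithm learns domains made of small pieces in polynomial time. Lower bounds show that the error rate is optimal up to a constant factor, and that the size of the finite set and, under the randomized Exponential Time Hypothesis, the running time as a function of the piece length are optimal up to constants in the exponent.
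\end{abstract}

\section{Introduction}

An observed action seldom names all the objects that it involves. The language \stripsp of \citet{jgg} accounts for this by letting the precondition of an action determine some of its arguments. Their algorithm \synth learns \stripsp models from state-action traces. Their main result (Theorem~2 in that paper) says that if the hidden domain is \emph{stratified}, then some finite set of traces makes \synth return an equivalent domain. Stratification requires that the implicit arguments can be found one after another, and that each existential variable occurs only once.

This leaves three questions open. Is stratification needed for learning? How much data is needed? And will the traces of an exploring agent do? The first question arises already in the sliding-tile puzzle, whose encoding with coordinates and no predicate for the blank is reported by those authors to be out of reach. The other two are more delicate than they look. \synth keeps every precondition that the traces have not refuted, and there can be infinitely many false preconditions to refute. We give a stratified domain with two actions, and a family of legal instances, on which no finite set of traces works.

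We answer the three questions by using the information in the actions that are \emph{not} taken. If the agent explores, a short model cannot omit many applicable actions and still fit the traces. So if one model allows many more actions than a short model that fits, it must be allowing too many. This leads to the following results.

\begin{itemize}
\item Every \stripsp domain is learned exactly from finitely many exploring traces, with no stratification, no restriction on existential variables or effects, and no known bound on size. The total error is linear in the length of the hidden domain, and does not depend on the number of objects, the branching factor, or the length of the traces (Theorem~\ref{thm:main}).
\item A bound of the same order holds when the model must be chosen before each state is seen, with no independence or mixing assumptions (Theorem~\ref{thm:online}).
\item A greedy algorithm runs in time exponential only in the size of the largest piece of the domain, with an error bound that is linear in the number and the length of the pieces, up to logarithmic factors (Theorem~\ref{thm:greedy}).
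\item Matching worst-case lower bounds hold already for stratified domains with one implicit argument (Theorem~\ref{thm:lower}).
\end{itemize}

We begin with related work and the language. We then state the learning task, present the algorithms with their properties, and end with the lower bounds.

\section{Related Work}

\noindent\textbf{Learning action models.}
When all action arguments are visible, lifted models can be learned safely from polynomially many traces \citep{sam}, and they can be recovered even without observing states \citep{sift}. Hidden arguments have been addressed with SAT solvers \citep{balyo} and gradient descent \citep{reiter}. The closest guarantees are those of \synth and its successor \textsc{synth+} \citep{gjg}. The latter also invents unobserved predicates, which we do not attempt. It requires an acyclic dependency graph, stops by means of a depth bound or negative traces, and reduces to \synth when all predicates are observed.

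\medskip
\noindent\textbf{Learning relational rules.}
Stratified preconditions are close to the determinate clauses of inductive logic programming. These are efficiently learnable at constant depth \citep{dmr} and cryptographically hard at logarithmic depth \citep{wcohen}. Learning conjunctions with existential variables is NP-hard \citep{haussler89,tencate}, and the construction behind our lower bounds is in the style of Haussler's reduction. The use of greedy covering to obtain short hypotheses also follows \citet{haussler88}.

\medskip
\noindent\textbf{Learning from positive data.}
\citet{gold} showed the limits of learning from positive examples, and \citet{muggleton} showed that for random examples they can be avoided by trading the length of a hypothesis against its generality. The closest statistical result is due to \citet{cmms}, who learn a set-valued function in a finite class $\mathcal H$ to precision and recall loss $\varepsilon$ from $O(\log(|\mathcal H|/\delta)/\varepsilon)$ independent inputs, each with one \emph{uniformly} drawn label. This is essentially the case $\gamma=m=1$ of our Corollary~\ref{cor:pac}, for a known size bound. Our selection rule adapts their idea of comparing hypotheses in pairs through truncated ratios of set sizes. What we add on this side is the treatment of unknown and adaptive policies, arbitrary dependent states, unbounded classes, exact identification, and online prediction. \citet{joshi} allow arbitrary demonstrators but learn to produce one correct label, rather than all of them, and \citet{cmms26} learn sets online with feedback on precision as well as recall. A factor like our $1/\gamma$ appears in learning from positive and unlabeled data \citep{coudray}.

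\section{Background: \stripsp}

We follow \citet{jgg}, including their extension with negation. A \emph{signature} lists finitely many predicates and action names with their arities, and is known to the learner. A \emph{state} consists of a finite set of objects and a set of ground atoms over them. Types are treated as unary predicates.

A \emph{domain} $H$ has a schema $a(x)$ for each action name. Its precondition $\phi_a(x,y,z)$ is a conjunction of literals over explicit arguments $x$, existential variables $y$, and implicit arguments $z$. Negative literals may have blank positions, which are read universally, so that $\neg p(\_,z_1)$ means $\forall u.\,\neg p(u,z_1)$. The add and delete lists contain atoms over $x$ and $z$. Schemas do not mention constants.

A \emph{binding} of $H$ in $s$ is a triple $(a,o,e)$ such that $\exists y.\,\phi_a(o,y,e)$ is true in $s$. It produces the \emph{move} $(a(o),s')$, where $s'$ results from applying the effects with $x=o$ and $z=e$. A domain, or a single schema, is \emph{determined} in $s$ if no two of its bindings have the same ground action $a(o)$. We write $M_H(s)$ for the set of moves and $n_H(s)$ for the number of bindings. If there are no bindings, $s$ is a dead end, and we set $M_H(s)=\{\bot\}$ and $n_H(s)=1$. Thus $1\le |M_H(s)|\le n_H(s)$.

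Implicit arguments are unique thanks to invariants of the intended instances, such as the puzzle having one blank. We make these instances explicit. The hidden domain $D$ comes with a set $\cS$ of \emph{legal states}, closed under the moves of $D$, in all of which $D$ is determined. Any legal state can be an initial state. The set $\cS$ may be infinite and is not known to the learner. We write $b(s)=n_D(s)=|M_D(s)|$ for the branching factor. A domain is \emph{well-formed} if, in legal states, its bindings add only false atoms and delete only true ones.

A domain is \emph{stratified} if each $y$ variable occurs once, and the $z$ variables of each schema can be ordered so that, whenever the action applies, each $z_i$ is fixed by literals that involve no later $z_j$. Our positive results do not assume this.

\medskip
\noindent\textbf{Example:} \textsc{puzzle}. With coordinates, sliding a tile to the left has the precondition
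\[
\mathit{col}(z_1)\land \mathit{row}(z_2)\land\neg \mathit{at}(\_,z_1,z_2)\land \mathit{succ}(z_1,z_3)\land \mathit{at}(z_4,z_3,z_2).
\]
The four variables are determined jointly. None is determined by the literals in which it appears alone, so the schema is not stratified.

\medskip
We fix an effective prefix-free code in which a schema with $\ell$ symbols takes $O(\ell\log(\ell+\sigma))$ bits, where $\sigma$ is the size of the signature. Listing the indices of the symbols gives such a code. The \emph{length} $|H|$ of a domain is the total length of its schemas, and Kraft's inequality gives
\begin{equation}\label{eq:kraft}
\sum_H 2^{-|H|}\le 1 .
\end{equation}
Throughout, $\log$ is in base two and $u^+=\max(u,0)$.

\section{The Learning Task}

\subsection{Why Rich Traces Are Not Enough}

\noindent\textbf{Example:} \textsc{ring}. The legal states are directed $\mathit{next}$-cycles of two or more cells, with the agent $\mathit{at}$ one of them. The action $\mathit{fwd}()$ has precondition $\mathit{at}(z_1)\land \mathit{next}(z_1,z_2)$, deletes $\mathit{at}(z_1)$, and adds $\mathit{at}(z_2)$. The action $\mathit{back}()$ is the same with $\mathit{next}(z_2,z_1)$. The domain is stratified and well-formed.

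\medskip
We use two facts about \synth \citep[Sections~6.1--6.2]{jgg}. It adds determined variables for as long as it can find one with a new denotation in the traces, leaving out those that are constant within each instance. It then puts in the precondition all the atoms over these variables that held whenever the action was applied.

\begin{proposition}\label{prop:ring}
(a) No finite set of \textsc{ring} traces makes \synth return a domain that has the same traces as \textsc{ring} on all rings.

(b) No learner has, for every stratified domain over the ring states, a finite set of traces $T$ such that it returns a domain with the correct traces from every finite set of traces that includes $T$.
\end{proposition}

\begin{proof}
(a) The learned schema for $\mathit{fwd}$ must have an implicit argument, or else it cannot move the agent. For each implicit argument $z$, the atom $\mathit{next}(z,z')$ determines $z'$, and $z'$ is constant in an instance only if $z$ is. So some learned variable $z'$ denotes the successor of $z$ in all the applications observed, and $\mathit{next}(z,z')$ is a learned precondition. As there are finitely many variables, these atoms contain a directed cycle, say of length $j$. The learned action is then inapplicable in a ring of $j+1$ cells.

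(b) This is Gold's argument. Let $T$ be the set for \textsc{ring}, and let $j\ge2$ be a common multiple of the ring sizes in $T$. Obtain $D'$ by adding $\mathit{next}(z_2,z_3),\ldots,\mathit{next}(z_{j-1},z_j)$ and $\mathit{next}(z_j,z_1)$ to the precondition of $\mathit{fwd}$. This domain is stratified; let $T'$ be its set. Every trace in $T\cup T'$ is a trace of both domains, so the output on $T\cup T'$ must be correct for both. But they differ on the ring of $j+1$ cells.
\end{proof}

Part (a) shows that Theorem~2 of \citet{jgg} needs a further assumption on the legal instances or on the size of the queries. The step that fails in its proof sketch is the claim that only finitely many invalid preconditions can be built. Note also that the $j$ in part (a) is a multiple of the size of every ring in which $\mathit{fwd}$ was seen, so the output of \synth can be superpolynomial in the size of the traces. Part (b) shows that a guarantee for all domains cannot rest only on the traces containing certain transitions. Ours rests on how the actions are chosen.

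\subsection{Task}

The data is a sequence of \emph{steps} $(s_1,\mu_1),(s_2,\mu_2),\ldots$ with $s_i\in\cS$ and $\mu_i\in M_D(s_i)$. The state $s_{i+1}$ can be the result of $\mu_i$ or the start of a new trace, in any instance, chosen in any way from the past. A trace that reaches a dead end records the move $\bot$, as a walk of prescribed length does by ending early. No failed actions are observed.

\begin{definition}
For $0<\gamma\le 1$, the data is \emph{$\gamma$-exploring} if, given $s_i$ and all earlier steps, each move in $M_D(s_i)$ has probability at least $\gamma/b(s_i)$.
\end{definition}

Uniform random walks have $\gamma=1$. An agent that acts uniformly at random with probability $\gamma$, and otherwise follows any policy, is $\gamma$-exploring. The policy may be unknown and may change over time.

\begin{definition}
The \emph{error} of a domain $H$ in a legal state $s$ is
\[
\err(H,s)=1-\frac{|M_H(s)\cap M_D(s)|}{\max(n_H(s),b(s))}.
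\]
The domain $H$ is \emph{equivalent} to $D$ if its error is zero in all legal states.
\end{definition}

The error bounds both the fraction of true moves that $H$ omits and the fraction of its moves that are false, whether the fault is in the preconditions or in the effects. Zero error means that $M_H(s)=M_D(s)$ and $n_H(s)=b(s)$, in which case $H$ is determined in $s$. An equivalent domain is thus a valid \stripsp domain with exactly the traces of $D$ on every legal instance. Considering the cases $n_H(s)\le b(s)$ and $n_H(s)>b(s)$, we also get
\begin{equation}\label{eq:gap}
\err(H,s)>0\quad\Longrightarrow\quad \err(H,s)\ge \frac1{b(s)+1}.
\end{equation}
The task is to obtain from $\gamma$-exploring data a domain with small error, and eventually an equivalent one.

\section{The Learning Algorithm}

\subsection{Selecting a Domain}

Fix the first $t$ steps. A domain $H$ \emph{fits} them if $\mu_i\in M_H(s_i)$ for all $i\le t$. The \emph{excess} of $H$ over another domain $G$ is
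\[
\Exc_t(H,G)=\sum_{i\le t}\Big(1-\frac{n_G(s_i)}{n_H(s_i)}\Big)^+ .
\]
The algorithm \select returns a fitting domain $D_t$ that minimizes
\[
\score_t(H)=|H|+\max_{G\text{ fits}}\big(\gamma\,\Exc_t(H,G)-|G|\big)^+ .
\]
In words, a domain pays for its length, and for allowing more moves than a rival $G$, to the extent that the length of $G$ does not explain the difference.

Both $H$ and $G$ range over all domains, but the search is finite. Since $\Exc_t\le t$, only rivals with $|G|<t$ matter. Since $D$ fits, an enumeration finds some fitting domain, and no domain longer than the score of that one needs to be tried.

\subsection{Properties}

Let $\miss(H,s)=1-|M_H(s)\cap M_D(s)|/b(s)$ be the fraction of true moves that $H$ omits, and let $\Miss_t(H)=\sum_{i\le t}\miss(H,s_i)$. With $h=n_H(s)$ and $b=b(s)$,
\begin{equation}\label{eq:local}
(1-h/b)^+\le\miss(H,s),\qquad \err(H,s)\le(1-b/h)^++\miss(H,s).
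\end{equation}
Indeed, let $c$ be the number of common moves. The first inequality follows from $c\le h$. The second is an equality if $h\le b$, and otherwise follows from $1-c/h=(1-b/h)+(b-c)/h$. Summing over the steps,
\begin{equation}\label{eq:global}
\Exc_t(D,H)\le\Miss_t(H),\qquad \sum_{i\le t}\err(H,s_i)\le\Exc_t(H,D)+\Miss_t(H).
\end{equation}

We use the inequality of \citet{ville}: a nonnegative supermartingale that starts at the value $W_0$ ever reaches $u>0$ with probability at most $W_0/u$.

\begin{lemma}\label{lem:miss}
Fix a countable collection of domains, with lengths that satisfy \eqref{eq:kraft}. On $\gamma$-exploring data, with probability at least $1-\delta$, for all $t$ and all $H$ in the collection that fit the first $t$ steps,
\[
\gamma\,\Miss_t(H)\le |H|+\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Fix $H$. Let $W_t=\exp(\gamma\,\Miss_t(H))$ if $H$ fits the first $t$ steps, and $W_t=0$ otherwise. Condition on $s_t$ and the earlier steps, and put $u=\gamma\,\miss(H,s_t)$. The move $\mu_t$ falls outside $M_H(s_t)$ with probability at least $u$. So the conditional expectation of $W_t$ is at most $W_{t-1}(1-u)e^u\le W_{t-1}$. As $W_0=1$, the value $2^{|H|}/\delta$ is reached with probability at most $\delta2^{-|H|}$. Sum over $H$ and take logarithms.
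\end{proof}

\begin{theorem}\label{thm:main}
Let $D$ be any \stripsp domain with any set $\cS$ of legal states, let $0<\delta<1$, and put $\Lambda=|D|+\log(1/\delta)$. There is a set $F$ of at most $2^\Lambda$ legal states such that, on any $\gamma$-exploring data, with probability at least $1-\delta$, the output $D_t$ of \select satisfies the following for all $t$:
\begin{enumerate}
\item[(a)] $|D_t|\le\Lambda$;
\item[(b)] $\sum_{i\le t}\err(D_t,s_i)\le 2\Lambda/\gamma$;
\item[(c)] if each $s\in F$ occurs more than $2\Lambda(b(s)+1)/\gamma$ times among $s_1,\ldots,s_t$, then $D_t$ is equivalent to $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each domain of length at most $\Lambda$ that is not equivalent to $D$, put in $F$ one legal state in which its error is positive. By \eqref{eq:kraft}, $|F|\le2^\Lambda$.

Assume the event of Lemma~\ref{lem:miss}. For every fitting $G$, \eqref{eq:global} gives $\gamma\,\Exc_t(D,G)-|G|\le\log(1/\delta)$. As $D$ fits,
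\[
\score_t(D_t)\le\score_t(D)\le\Lambda,
\]
which proves (a). Taking $G=D$ in the score of $D_t$, and applying the lemma to $D_t$, we obtain
\[
\gamma\,\Exc_t(D_t,D)\le\Lambda+|D|-|D_t|,\qquad \gamma\,\Miss_t(D_t)\le|D_t|+\log(1/\delta).
\]
The right-hand sides add up to $2\Lambda$, and (b) follows from \eqref{eq:global}. Finally, if $D_t$ is not equivalent to $D$, then by (a) it has positive error in some $s\in F$. By \eqref{eq:gap} and (b), this state occurs at most $2\Lambda(b(s)+1)/\gamma$ times.
\end{proof}

In particular, a suitable finite set of traces exists for every \stripsp domain, and the guarantee holds whatever other states the agent visits. The algorithm does not depend on $\delta$. Hence, if every legal state is visited infinitely often, then with probability one all but finitely many outputs are equivalent to $D$.

The algorithm needs only a lower bound on the exploration rate, and even that can be dropped at a polynomial cost. Find the least integer $r\ge 1$ for which some fitting $H$ has $|H|\le r$ and $\Exc_t(H,G)\le r(|G|+r)$ for all fitting $G$, and return this $H$. In the event of Lemma~\ref{lem:miss}, $D$ qualifies for $r=R:=\lceil\max(\Lambda,1/\gamma)\rceil$. The output thus has $|H|\le R$, $\Exc_t(H,D)\le2R^2$, and $\Miss_t(H)\le2R^2$. So Theorem~\ref{thm:main} holds for a learner with no parameters, with length bound $R$, $|F|\le 2^R$, and $4R^2$ in place of $2\Lambda/\gamma$.

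The learned domain generalizes without waiting for $F$ to be visited. Suppose that the data consists of $q$ independent and identically distributed \emph{episodes} of $m$ steps each, with restarts allowed inside an episode. Let $\risk(H)$ be the expected average error of $H$ over the states of a new episode.

\begin{corollary}\label{cor:pac}
On $q$ such $\gamma$-exploring episodes, with probability at least $1-2\delta$,
\[
\risk(D_{qm})\le\frac{4\Lambda}{q}\Big(1+\frac1{\gamma m}\Big).
\]
\end{corollary}

\begin{proof}
This is the usual Occam argument \citep{occam}. Let $X_j(H)\in[0,1]$ be the average error of $H$ in episode $j$. From $e^{-X}\le1-X/2$ on $[0,1]$ and independence, $\E\exp\big(q\,\risk(H)/2-\sum_jX_j(H)\big)\le1$. By Markov's inequality and \eqref{eq:kraft}, with probability at least $1-\delta$ every $H$ satisfies
\[
q\,\risk(H)/2\le\sum_jX_j(H)+|H|+\log(1/\delta).
\]
For $H=D_{qm}$, Theorem~\ref{thm:main} bounds the right-hand side by $2\Lambda/(\gamma m)+2\Lambda$.
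\end{proof}

\subsection{Predicting Along a Single Trace}

Independent episodes are not available when the data is one long walk, as in the experiments with \synth, or when the instances keep growing. We now bound the error on the \emph{next} state, with no assumption about how states arise.

The learner keeps a distribution $p_t$ over domains, computed from the steps before $t$, and starts with $p_1(H)\propto2^{-|H|}$. Let $\psi(g,h)=(g-h)/\max(g,h)$. After step $t$, it sets
\[
f_t(H)=1+\frac\gamma3\sum_Gp_t(G)\,\psi\big(n_G(s_t),n_H(s_t)\big),\qquad
p_{t+1}(H)=\frac{p_t(H)\,f_t(H)\,\mathbf 1[\mu_t\in M_H(s_t)]}{Z_t},
\]
where $Z_t$ normalizes. This is a multiplicative update \citep{lw} in the form of a replicator dynamic \citep{tj}. Domains with fewer bindings take weight from domains with more, and are dropped when they miss a move. The sums may be restricted to any collection that contains $D$.

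\begin{theorem}\label{thm:online}
For any \stripsp domain $D$ and any $\gamma$-exploring data, with probability at least $1-\delta$,
\[
\sum_{t\ge1}\ \E_{H\sim p_t}\,\err(H,s_t)\le3\Lambda/\gamma .
\]
\end{theorem}

\begin{proof}
We first show that for any $H$ and legal $s$, with $\psi=\psi(n_H(s),b(s))$,
\begin{equation}\label{eq:step}
\ln\Big(1+\frac{\gamma\psi}3\Big)+\frac{2\gamma}3\,\miss(H,s)\ \ge\ \frac\gamma4\,\err(H,s).
\end{equation}
If $\psi\ge0$, then $\err\le\psi+\miss$ by \eqref{eq:local}, and we use $\ln(1+u)\ge3u/4$ on $[0,1/3]$. If $\psi<0$, then $-\psi\le\miss=\err$ by \eqref{eq:local}. As $\ln(1-u)\ge-5u/4$ on $[0,1/3]$, the left-hand side is at least $(2/3-5/12)\gamma\,\err=\gamma\,\err/4$.

Condition on $s_t$ and the earlier steps, which fixes $p_t$ and $f_t$. Since $\psi$ is antisymmetric and bounded by one in absolute value, $\sum_Hp_t(H)f_t(H)=1$ and $f_t\ge2/3$. Therefore $Z_t\le1-\frac23\sum_Hp_t(H)\mathbf1[\mu_t\notin M_H(s_t)]$, and averaging over $\mu_t$ gives
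\[
\E Z_t\le\exp\Big(-\frac{2\gamma}3\,\E_{H\sim p_t}\miss(H,s_t)\Big).
\]
By concavity, $\ln f_t(D)\ge\E_{H\sim p_t}\ln\big(1+\frac\gamma3\psi(n_H(s_t),b(s_t))\big)$. Let $e_t=\E_{H\sim p_t}\err(H,s_t)$. The last two bounds and \eqref{eq:step} give $\E Z_t/f_t(D)\le\exp(-\gamma e_t/4)$.

As $D$ always fits, $p_{t+1}(D)=p_t(D)f_t(D)/Z_t>0$. It follows that
\[
W_t=\frac{\exp\big(\frac\gamma4\sum_{i\le t}e_i\big)}{p_{t+1}(D)}
\]
is a supermartingale, with $W_0\le2^{|D|}$. With probability at least $1-\delta$, it stays below $2^\Lambda$. Since $p_{t+1}(D)\le1$, we then have $\sum_{i\le t}e_i\le(4\ln2)\Lambda/\gamma\le3\Lambda/\gamma$ for all $t$.
\end{proof}

For random walks in \textsc{puzzle}, $\gamma=1$ and $b(s)\le4$. By \eqref{eq:gap}, the probabilities that a model drawn from $p_t$ gets anything wrong in $s_t$ then add up to at most $15\Lambda$, over all time and all board sizes.

\section{Learning in Polynomial Time}

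\select searches over whole domains. We now build the domain from small parts instead.

\subsection{Pieces}

A \emph{piece} is a single schema. The \emph{join} of a list of pieces is the domain in which the schema for $a$ has all the preconditions and effects of the pieces named $a$, with their $y$ and $z$ variables renamed apart. A ground action applies in the join iff it applies in each of these pieces.

\begin{definition}
A domain $D$ with action arities at most $v$, $v\ge1$, is \emph{$(k,\kappa,v)$-decomposable} if it is equivalent to a well-formed join of $k\ge1$ pieces, each of which has length at most $\kappa$, has at most $v$ variables, and is determined in all legal states.
\end{definition}

Every well-formed domain is decomposable, with its schemas as the pieces. Often the pieces can be much smaller. Suppose that each $y$ variable occurs once, and that each implicit argument is defined from earlier ones by literals with at most one solution in every legal state. Then each precondition or effect, together with the definitions on which it depends, is a piece, and all the copies of a variable take the same value. If the arities, the sizes of the definitions, and their nesting depth are bounded, then $v=O(1)$ and $\kappa=O(\log\sigma)$, however many implicit arguments there are. The same holds when the definitions fix several variables jointly, as in \textsc{puzzle}.

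\subsection{The Greedy Algorithm}

\greedy receives $t$ steps and the parameters $\kappa$, $v$, and $\gamma$. Let $N\ge3$ bound the size of the input and the number of ground actions in each observed state. Put $\alpha=1+\ln N$ and $\theta=2\alpha(\kappa+1)/\gamma$.

\begin{enumerate}
\item \textbf{Filter.} List the pieces of length at most $\kappa$ with at most $v$ variables. Keep a piece named $a$ if it is determined in every $s_i$ and, for every move $\mu_i=(a(o),s')$, it has a binding for $o$ that adds only atoms in $s'\setminus s_i$ and deletes only atoms in $s_i\setminus s'$.
\item \textbf{Cover.} Create an item for each atom that changes in each step, and for each ground action in each observed dead end. A kept piece for the action concerned covers an item of the first kind if it makes that change, and one of the second kind if it blocks that ground action. Repeatedly take the piece that covers the most uncovered items, until none is left. Let $H$ be the join of the pieces taken.
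\item \textbf{Tighten.} While adding some kept piece to $H$ lowers $\sum_{i\le t}\ln n_H(s_i)$ by at least $\theta$, add the piece that lowers it most. Return $H$.
\end{enumerate}

The threshold $\theta$ keeps the algorithm from collecting preconditions that hold in the traces by accident.

\subsection{Properties}

\begin{theorem}\label{thm:greedy}
Let $D$ be $(k,\kappa,v)$-decomposable. \greedy runs in time $2^{O(\kappa)}N^{O(v)}$. On $\gamma$-exploring data, with probability at least $1-\delta$, for all $t$ its output $H$ satisfies
\[
\sum_{i\le t}\err(H,s_i)=O\Big(\frac{k\kappa\log^2N+\log(1/\delta)}\gamma\Big).
\]
\end{theorem}

\begin{proof}
There are at most $2^\kappa$ pieces, each can be evaluated on the data by trying $N^{O(v)}$ assignments, and none is taken twice. This gives the running time.

\emph{The cover.} Call the $k$ pieces of the decomposition the true pieces. They pass the filter because their join is well-formed, and together they cover all the items, of which there are at most $N^3$. Each greedy choice thus covers at least a fraction $1/k$ of the remaining items, and at most $3k\ln N+1$ pieces are taken. From then on, $H$ fits the data and is determined in every $s_i$. So $n_H(s_i)=b(s_i)=1$ in dead ends, and in the other observed states $n_H(s_i)\in[1,N]$ is the number of ground actions applicable in $H$.

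\emph{Progress in one round.} Let $s_i$ be an observed state with $h=n_H(s_i)>b=b(s_i)$. At least $h-b$ ground actions apply in $H$ and not in $D$, and each is blocked by a true piece. Adding a piece that blocks $c$ of the $h$ actions lowers $\ln n_H(s_i)$ by at least $c/h$, and adding a kept piece never raises it in any observed state. Summing over the steps and the true pieces, some true piece lowers $\sum_i\ln n_H(s_i)$ by at least $\Exc_t(H,D)/k$. In particular, the output satisfies
\begin{equation}\label{eq:stop}
\Exc_t(H,D)<k\theta .
\end{equation}

\emph{The number of rounds.} Let $\Psi(H)=\sum_{i\le t}\ln(n_H(s_i)/b(s_i))$. For $1<u\le N$, we have $\frac{\ln u}{1-1/u}=\ln u+\frac{\ln u}{u-1}\le\alpha$. Applying this to the ratios $n_H/b$ and $b/n_H$, and using \eqref{eq:global},
\begin{equation}\label{eq:psi}
-\alpha\,\Miss_t(H)\le\Psi(H)\le\alpha\,\Exc_t(H,D).
\end{equation}
Each round therefore lowers $\Psi$ by at least $\max(\theta,\Psi/(\alpha k))$. Initially $\Psi\le N^2$, so $\Psi\le1$ after $\lceil2\alpha k\ln N\rceil$ rounds, if the loop lasts that long. At that point, or when the loop stops if this is sooner, $H$ has $j_0=O(k\log^2N)$ pieces. Let $r$ be the number of further rounds.

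Assign the length $(\kappa+1)j+1$ to each list of $j$ pieces of length at most $\kappa$. These lengths satisfy \eqref{eq:kraft}, and in the event of Lemma~\ref{lem:miss} the output has
\begin{equation}\label{eq:gmiss}
\gamma\,\Miss_t(H)\le(\kappa+1)(j_0+r)+\log(2/\delta).
\end{equation}
If $r>0$, then also $\Psi(H)\le1-r\theta$. Combining this with \eqref{eq:psi} and \eqref{eq:gmiss}, and multiplying by $\gamma/\alpha\le1$, we get
\[
2(\kappa+1)r\le1+(\kappa+1)(j_0+r)+\log(2/\delta).
\]
So in all cases $(\kappa+1)r\le(\kappa+1)j_0+\log(4/\delta)$, and the right-hand side of \eqref{eq:gmiss} is $O(k\kappa\log^2N+\log(1/\delta))$. The claim follows from \eqref{eq:global} and \eqref{eq:stop}.
\end{proof}

The proof also bounds the length assigned to the output, so Corollary~\ref{cor:pac} holds for \greedy with $O(k\kappa\log^2N+\log(1/\delta))$ in place of $\Lambda$. Exact equivalence follows as in Theorem~\ref{thm:main}(c). There are finitely many possible outputs, and it is enough that one witness state $s$ for each incorrect output occurs more often than $b(s)+1$ times the error bound.

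\section{Lower Bounds}

One family of stratified domains shows that the three costs above are necessary: the error rate, the size of $F$, and the exponential running time.

\subsection{The Hard Domains}

Let $r\ge2$ be a power of two and $V=r\log r$. Divide a string $w\in\{0,1\}^V$ into $r$ blocks $w^1,\ldots,w^r$ of $\log r$ bits. The signature has a unary predicate $p_{i,u}$ for each block $i$ and block value $u$. The domain $D_w$ has two actions, neither with effects: $\mathit{skip}()$, which always applies, and $\test()$, with precondition
\[
p_{1,w^1}(z)\land\cdots\land p_{r,w^r}(z).
\]
Its length is $O(V)$. For a partial assignment $\tau$ to the $V$ bits, the \emph{object $\tau$} satisfies $p_{i,u}$ iff $u$ is compatible with $\tau$ on block $i$. It thus satisfies the precondition iff $w$ extends $\tau$. We use three kinds of states.

\begin{itemize}
\item The state $s^+$ has one object, the empty assignment. Here $\test$ applies.
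\item The state $s^-$ has $r$ objects, the $i$-th of which satisfies exactly the predicates outside block $i$. Here $\test$ does not apply.
\item For a clause $C=l_1\lor\cdots\lor l_c$ over distinct bits, the state $s_C$ has objects $\tau_1,\ldots,\tau_c$, where $\tau_j$ makes $l_1,\ldots,l_{j-1}$ false and $l_j$ true, and assigns no other bits. Here $\test$ applies iff $w$ satisfies $C$.
\end{itemize}

In these states $z$ has at most one value, so $D_w$ is stratified. Observe that a domain that is wrong about the applicability of $\test$ in one of them has error at least $1/2$ there.

\begin{lemma}\label{lem:decode}
Let $H$ be a domain of any size in which $\test$ applies in $s^+$ but not in $s^-$. One can compute from $H$, in polynomial time, an assignment that satisfies every clause $C$ such that $\test$ applies in $s_C$ under $H$.
\end{lemma}

\begin{proof}
Every atom is true in $s^+$, so the precondition of $\test$ has no negative literals. As the predicates are unary, it splits into one conjunction for each variable. One of these conjunctions is satisfied by no object of $s^-$, and hence it contains a predicate $p_{i,u_i}$ for every $i$. Take the assignment $u_1\cdots u_r$. If $\test$ applies in $s_C$, some $\tau_j$ satisfies these predicates. The assignment then extends $\tau_j$ and satisfies $C$.
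\end{proof}

\subsection{Properties}

Call a set $F$ of legal states \emph{sufficient} for a learner if there is a $K$ with the following property. On any fixed finite sequence of legal states that contains each member of $F$ at least $K$ times, with uniformly random moves, the learner returns an equivalent domain with probability at least $2/3$. By Theorem~\ref{thm:main}, \select always has a sufficient set of size at most $3\cdot2^{|D|}$. The randomized Exponential Time Hypothesis (ETH) implies that no randomized algorithm decides 3-SAT on $V$ variables in time $2^{o(V)}$ \citep{eth}.

\begin{theorem}\label{thm:lower}
The following hold for the stratified domains $D_w$, whose length is $O(V)$, and for every learner, randomized or not, that returns \stripsp domains.
\begin{enumerate}
\item[(a)] Let $w$ be uniformly random. There is $\gamma$-exploring data on which the expected total error, in the sense of Theorem~\ref{thm:main}(b) or of Theorem~\ref{thm:online}, is at least $V/(16\gamma)$. For all $q$ and $m$, there are $\gamma$-exploring episodes on which the expected risk is at least $\frac1{24}\min\big(1,\frac Vq(1+\frac1{\gamma m})\big)$.
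\item[(b)] For some $w$ and some set of legal states, every sufficient set has size at least $(2^V-1)/2$.
\item[(c)] Suppose that, for $\gamma=m=1$ and every distribution over legal states, the learner attains risk at most $\varepsilon$ with probability $2/3$ in time $g(V)\,\mathrm{poly}(V,1/\varepsilon)$. If $g(V)=2^{o(V)}$, then randomized ETH fails. If $g$ is a polynomial, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $s^j$ be the state for the unit clause that makes bit $j$ true. In each step, the agent \emph{tries} $\test$ with probability $\gamma/2$. It takes $\test$ if it is tried and applicable, and takes $\mathit{skip}$ otherwise. This is $\gamma$-exploring. The states will be chosen independently of $w$. Let $E_j$ be the event that $\test$ is never tried in $s^j$. This event is independent of $w$, and when it occurs, the data does not depend on bit $j$. So if $\Pr(E_j)\ge1/2$, any output of the learner is wrong about $\test$ in $s^j$ with probability at least $1/4$, and its expected error there is at least $1/8$.

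For the total error, visit each $s^j$ exactly $\lfloor1/\gamma\rfloor\ge1/(2\gamma)$ times. Then $\Pr(E_j)\ge1/2$, and the expected errors add up to at least $V/(16\gamma)$.

For the risk, let $\rho=\min\big(1,V/(q\min(2,\gamma m))\big)$. Each episode stays in one state, which is $s^j$ with probability $\rho/V$ for each $j$, and $s^-$ otherwise. Then $E_j$ fails with probability at most $q(\rho/V)\min(1,\gamma m/2)\le1/2$, and the expected risk is at least $\rho/8$. It remains to note that $1/\min(2,\gamma m)\ge\frac13(1+\frac1{\gamma m})$.

(b) For $u\in\{0,1\}^V$, let $s[u]$ be the state for the clause that only $u$ falsifies. Let the legal states of $D_w$ be $\cS_w=\{s^+,s^-\}\cup\{s[u]:u\ne w\}$. We may assume that each $w$ has a sufficient set, and we let $F_w$ be a smallest one. We claim that for $w\ne w'$, either $s[w']\in F_w$ or $s[w]\in F_{w'}$.

If not, $F_w\cup F_{w'}$ lies in $\cS_w\cap\cS_{w'}$, where the two domains have the same moves. Visit its states often enough for both sets. With probability at least $1/3$, the output is equivalent both to $D_w$ on $\cS_w$ and to $D_{w'}$ on $\cS_{w'}$. In such an output, $\test$ applies in $s^+$ and in every $s[u]$, but not in $s^-$. Lemma~\ref{lem:decode} then gives an assignment that differs from every $u$, which is impossible.

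The claim gives $\sum_w|F_w|\ge\binom{2^V}2$, so some $F_w$ has the stated size.

(c) Take a 3-CNF formula with $c$ clauses. Adding unused variables increases their number by at most a constant factor and makes it of the form $V=r\log r$. Draw states uniformly from $s^+$, $s^-$, and the $c$ states of the clauses. Draw the moves uniformly, as if $\test$ applied everywhere except in $s^-$. If the formula has a satisfying assignment $w$, this is exactly the data generated by $D_w$. Run the learner for its allotted time, with $\varepsilon=1/(3c+6)$. A domain with risk at most $\varepsilon$ is right about $\test$ in all $c+2$ states, and Lemma~\ref{lem:decode} extracts a satisfying assignment from it. As the assignment can be checked, this decides satisfiability with one-sided error in time $g(V)$ times a polynomial.
\end{proof}

Our upper bounds hold for all $\delta$ with the same learner, so they also hold in expectation, with $|D|+O(1)$ in place of $\Lambda$. Part (a) therefore matches Theorem~\ref{thm:main}(b), Corollary~\ref{cor:pac}, and Theorem~\ref{thm:online} up to constant factors. Part (b) matches the size of $F$ up to a constant in the exponent. Finally, $D_w$ is $(2,O(V),1)$-decomposable, so by part (c) the factor $2^{O(\kappa)}$ in the running time of \greedy cannot be reduced to $2^{o(\kappa)}$ under randomized ETH.

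\section{Conclusions}

Stratification is not needed for learning \stripsp models. When the agent explores, every domain can be learned exactly, and the total error is of the order of its description length divided by the exploration rate. Stratified domains already require this much error, and already require exponential time under randomized ETH. Small pieces are enough to make learning fast, whether or not their variables can be determined one at a time.

The results are theoretical, and we have not compared \greedy with \synth experimentally. The models obtained before convergence can also err in both directions, so they are not safe in the sense of \citet{sam}. On the other hand, Theorems~\ref{thm:main} and~\ref{thm:online} use no property of schemas beyond their finite descriptions and their finite sets of bindings, each producing one move. They therefore carry over to conditional effects and derived predicates. Whether the same rate can be attained when some predicates are neither observed nor definable from the observed ones remains open.

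\end{document}
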